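# Inside the black box: What population genetics adds to predicting new shared variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pilot study of two populations can be used to forecast how many new variants a larger follow-up will find, both in total and shared between the populations. Without assumptions on the variant frequencies, such a forecast can look ahead only by a factor logarithmic in the number of variants. We ask how much further population genetics lets us look when the history of the populations is unknown. We allow every history in the branching model of rare variants: any number of unsampled populations, with arbitrary sizes, migration, admixture and selection. We prove that any pooled sample from such a history accumulates variants exactly as some single neutral population does. The shared variants, by contrast, can approximate any frequency spectrum in one of the populations. We then determine the minimax prediction error up to constants in the exponent. Suppose the complete study contains $n$ variants, of which $s$ are shared. The new total is predictable exactly when the study grows by a factor $o(\log^2 n)$. The new shared count is predictable exactly when it grows by a factor

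$$o\!\left(\frac{\log^2 s}{\min\{\log s,\;1+\log(n/s)\}}\right).$$

So population genetics squares the horizon when a fixed fraction of variants is shared, and adds nothing when that fraction is polynomially small. Explicit linear predictors attain both horizons.

## 1 Introduction

Sequencing studies now routinely span several populations. When planning one, a researcher wants to know how many variants it will discover and how many of them will appear in more than one group. Usually the only evidence is a much smaller pilot.

Shen, Masoero, Schraiber and Broderick (2024) gave a Bayesian nonparametric predictor for both quantities in two populations. They distinguished two routes: modeling variation from first principles, or treating it as a black box. They took the second and suggested that a model built around biological knowledge might do better. But a first-principles model needs a history, and the true history is unknown. It may involve any number of populations that nobody sampled. Does biology still help once we allow for all of these histories?

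The limits of the black box are well understood for totals. With $n$ variants, one can extrapolate by a factor of order $\log n$ and no further (Orlitsky, Suresh and Wu, 2016; Polyanskiy and Wu, 2019; Eriksson, 2026). Raghunathan, Valiant and Zou (2017) extended this to multiple populations. Longer horizons are available if one assumes a power law (Favaro and Naulet, 2023). Bayesian predictors, including recent ones for shared counts, rest on a chosen family of priors (Masoero et al., 2022; Stolf, Rigon and Dunson, 2026). In population genetics, the shapes that a frequency spectrum can take have been studied for a single well-mixed population (Sargsyan and Wakeley, 2008; Rosen et al., 2018). We know of no earlier minimax analysis of variant prediction over structured histories.

In this work, we answer the question for rare variants. We define the class of histories in Section 3. In Section 4 we show that all of them obey one constraint: pooled frequency spectra are mixtures of exponentials. Such mixtures have been adopted as an assumption in species estimation (Balabdaoui and Kulagina, 2020), and they appear in explicit one-population calculations (e.g., Gunnarsson, Leder and Zhang, 2023). Here they follow from the biology, whatever the population structure. Shared variants can escape the constraint, but only by being outnumbered by private ones. We build predictors in Section 5, and our main result (Theorem 2, Section 6) quantifies this tradeoff with matching upper and lower bounds.

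## 2 Problem setup

We use the sampling model of Shen et al. (2024) with $P$ populations. The frequency vectors $\boldsymbol\theta_\ell\in[0,1)^P$ of the variants form a Poisson point process with rate measure $\nu$. An individual from population $p$ carries variant $\ell$ with probability $\theta_{p,\ell}$, independently across individuals and variants. We assume $\int\theta_p\,\nu(d\boldsymbol\theta)<\infty$, so each individual has finitely many variants. We treat $\nu$ as fixed and unknown, as in the Poisson random field of Sawyer and Hartl (1992).

It is convenient to use the coordinates $x_p=-\log(1-\theta_p)$, which are close to $\theta_p$ for rare variants. For $\mathbf z\in[0,\infty)^P$, define

$$U(\mathbf z)=\int\big(1-e^{-\mathbf z\cdot\mathbf x}\big)\,d\nu,\qquad S(\mathbf z)=\int(1-e^{-z_1x_1})(1-e^{-z_2x_2})\,d\nu,$$

where $S$ is used only for $P=2$. For integer $\mathbf z$, these are the expected numbers of distinct and of shared variants in a sample with $z_p$ individuals from population $p$. We call $U$ the *accumulation surface*.

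The pilot has sizes $\mathbf N=(N_p)$, and $X_{p,\ell}$ is the number of its individuals from population $p$ who carry variant $\ell$. The follow-up adds $\mathbf M=(M_p)$ individuals, not necessarily in the same proportions. The *extrapolation factor* is

$$T=1+\max_p M_p/N_p.$$

Let $U^{\rm new}$ count the variants absent from the pilot and present in the follow-up. For $P=2$, let $S^{\rm new}$ count those among them that appear in both follow-up samples. By Poisson thinning, each count is Poisson and independent of the pilot, with

$$\mathbb E\,U^{\rm new}=U(\mathbf N+\mathbf M)-U(\mathbf N),\qquad \mathbb E\,S^{\rm new}=\int\prod_{p=1}^2\big(e^{-N_px_p}-e^{-(N_p+M_p)x_p}\big)\,d\nu .$$

Our aim is to predict $U^{\rm new}$ and $S^{\rm new}$ from the pilot.

## 3 A first-principles framework for multiple populations

While a variant is rare, its copies reproduce nearly independently, so its abundance is modeled by a branching diffusion (Feller, 1951). Consider $D\ge P$ populations, or *demes*, of which the first $P$ are sampled. Divide the past into epochs $r=1,\dots,R$, numbered backward from the present. In epoch $r$, three things happen in turn.

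1. **Mutation.** New variants enter deme $i$ with abundance $\epsilon$ at rate $\mu_{r,i}/\epsilon$, in the limit $\epsilon\to0$.
2. **Drift.** The abundance $x$ in deme $i$ makes a Feller transition to $x'$, with $\mathbb E\,e^{-ux'}=\exp\{-xu/(1+c_{r,i}u)\}$. Here $c_{r,i}\ge0$ is proportional to the length of the epoch divided by the size of the deme.
3. **Migration and selection.** The abundance vector $\mathbf x$ becomes $W_r^\top\mathbf x$, for a matrix $W_r$ with nonnegative entries.

We call any such specification a *history*. It is *neutral* if the columns of every $W_r$ sum to one.

A variant with abundances $\mathbf x$ at the start of epoch $r$ is missed by a sample of sizes $\mathbf z$ with probability $\exp(-\mathbf u^{(r)}\cdot\mathbf x)$. Composing the steps gives $\mathbf u^{(r)}$ and the accumulation surface:

$$\mathbf u^{(0)}=(\mathbf z,\mathbf 0),\qquad u_i^{(r)}=\frac{(W_r\mathbf u^{(r-1)})_i}{1+c_{r,i}(W_r\mathbf u^{(r-1)})_i},\qquad U(\mathbf z)=\sum_{r=1}^R\boldsymbol\mu_r\cdot\mathbf u^{(r)}. \tag{1}$$

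In the neutral case, this is a stepwise form of the deterministic approximation to the structured coalescent (Jewett and Rosenberg, 2014).

**Definition 1.** A rate measure is *demographic* if its accumulation surface is a pointwise limit of surfaces of the form (1).

There is no bound on $D$, on $R$ or on any parameter. Taking limits brings in continuous time and an infinite past. Finite sums of surfaces of the form (1) are again of that form, since we can run the histories in separate unsampled demes. So the class also allows a distribution of selection coefficients across variants.

## 4 Pooled variants are constrained, but shared variants are not

Our first result describes what all histories have in common.

**Theorem 1.** *Let $\nu$ be demographic and let $\mathbf a,\mathbf v\in[0,\infty)^P$. There is a measure $\sigma$ on $(0,\infty)$ such that*

$$U(\mathbf a+z\mathbf v)-U(\mathbf a)=\int\frac{z}{z+w}\,\sigma(dw),\qquad z\ge0. \tag{2}$$

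*Conversely, every finite-valued function of the form (2) is a pointwise limit of accumulation curves of neutral histories with a single deme.*

The proof, in Appendix A.1, observes that each step of (1) preserves the classical family of complete Bernstein functions.

Equation (2) says that, among variants missed by an earlier sample $\mathbf a$, the pooled abundance $\mathbf v\cdot\mathbf x$ has density $\xi\mapsto\int we^{-w\xi}\sigma(dw)$ on $(0,\infty)$. The converse gives the following consequence.

**Corollary 1.** *If populations are sampled in fixed proportions, their accumulation curve is that of a single neutral population with some size history.*

Mazet et al. (2016) describe an analogous confounding for samples of size two.

For $P=1$, the demographic measures are thus exactly the mixtures of exponentials. They include the three-parameter beta process of Masoero et al. (2022). With discount $\eta$ and concentration $c$, its density in $x$ is proportional to $(1-e^{-x})^{-1-\eta}e^{-(c+\eta)x}$, which is such a mixture by the binomial series.

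One might expect shared variants to be constrained in the same way. They are not.

**Proposition 1.** *Let $P=2$ and let $\rho$ be any finite measure on $(0,\infty)$. There are demographic measures whose restrictions to $\{x_1>0,\ x_2>0\}$ have $x_1$-marginals converging weakly to $\rho$.*

See Appendix A.3 for the proof. The idea is to let a variant arise in the ancestors of population 2, decline there, and leak into population 1 during each of $k$ epochs. To be shared, it must survive all $k$ epochs. Its abundance in population 1 is then a sum of $k$ contributions, so it concentrates. Survival has probability exponentially small in $k$, so this precision requires many private variants. We will see that no history achieves it more cheaply, as far as prediction is concerned.

## 5 Prediction

We first reduce the problem to extrapolating a function of one variable. We then extrapolate in two steps.

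### 5.1 Reduction to one variable

Put $\tau=4T$, and define

$$a_p(z)=\frac{N_p}{2}\Big(1+\frac z\tau\Big),\qquad b_p(z)=a_p(z)+\frac{z}{\tau}M_p,\qquad G(z)=\int\prod_{p=1}^2\big(e^{-a_p(z)x_p}-e^{-b_p(z)x_p}\big)\,d\nu .$$

Then $G(\tau)=\mathbb E\,S^{\rm new}$. For $z\in[0,1]$, both $a_p(z)$ and $b_p(z)$ lie in $[N_p/2,\,3N_p/4]$. So $G(z)$ describes a small two-stage study that fits inside the pilot.

To estimate it, we use the rarefaction formula of Hurlbert (1971) at real sample sizes. Let $h_{N,a}(X)=\binom{N-a}{X}\big/\binom NX$, and set

$$\widehat G(z)=\sum_\ell\prod_{p=1}^2\Big(h_{N_p,a_p(z)}(X_{p,\ell})-h_{N_p,b_p(z)}(X_{p,\ell})\Big),\qquad z\in[0,1].$$

Only variants seen in both pilot samples contribute to this sum.

### 5.2 Two extrapolation steps

For an integer $k\ge1$ and a real $Z>0$, define nodes and a Blaschke product by

$$\zeta_j=Z\,\frac{k+j}{2k}\quad(1\le j\le k),\qquad \Pi(\zeta)=\prod_{j=1}^k\frac{\zeta-\zeta_j}{\zeta+\zeta_j}. \tag{3}$$

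The *demographic step* relies on Theorem 1. Take $k=d$ and $Z=1$ in (3), and let $Q(z)=\frac12\{\Pi(\sqrt z)+\Pi(-\sqrt z)\}$. For $z\ge2$, set

$$\widetilde G(z)=\sum_{j=1}^d\omega_j(z)\,\widehat G(\zeta_j^2),\qquad \omega_j(z)=\frac{z}{\zeta_j\,\Pi'(\zeta_j)\,(z-\zeta_j^2)\,Q(z)}. \tag{4}$$

The *black-box step* needs no assumption on $\nu$. For $Z\le\tau/2$ and a function $F$, set

$$\mathcal E_{k,Z}F=\sum_{j=1}^k e_jF(\zeta_j),\qquad e_j=\frac{8\tau\,\Pi(\tau)}{\Pi'(\zeta_j)\,(\tau^2-\zeta_j^2)\,(1+\zeta_j/\tau)^2}. \tag{5}$$

The demographic step reaches further, but its bias is proportional to the number of *all* variants. The bias of the black-box step is proportional only to the number of *shared* variants. So we take the first step as far as its bias stays small on the shared scale, and finish with the second.

Let $n$ and $s$ be upper bounds on $U(\mathbf N+\mathbf M)$ and $S(\mathbf N+\mathbf M)$. Put

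$$L=\log s,\qquad K=1+\log(n/s),\qquad d=\lceil L/24\rceil,\qquad Z=\Big(\frac{d}{14K}\Big)^2 .$$

Our predictor is

$$\widehat S=\begin{cases}\widetilde G(\tau)&\text{if } Z>\tau/2,\\[2pt] \mathcal E_{\lceil K\rceil,Z}\,\widetilde G&\text{if } 4\le Z\le\tau/2,\\[2pt] \mathcal E_{d,1}\,\widehat G&\text{if } Z<4.\end{cases} \tag{6}$$

It is linear in the pilot's joint frequency spectrum. To predict the total, we use the demographic step alone (Appendix B.3).

## 6 Minimax error and prediction horizons

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

### 6.1 Shared variants

Let $P=2$, and define

$$\mathcal R_{\rm sh}(n,s)=\inf_{\widehat S}\ \sup_\nu\ \frac1s\,\mathbb E\big|\widehat S-S^{\rm new}\big| .$$

The infimum is over all functions of the pilot. The supremum is over demographic $\nu$ with $U(\mathbf N+\mathbf M)\le n$ and $S(\mathbf N+\mathbf M)\le s$.

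**Theorem 2.** *Suppose $4\le s\le n\le\infty$ and $M_p\ge N_p\ge3\log s$ for $p=1,2$. Put*

$$\kappa=\min\{\log s,\ 1+\log(n/s)\},\qquad \Psi=\min\Big\{\frac{\log s}{\sqrt T},\ \frac{\log^2 s}{\kappa\,T}\Big\}.$$

*Then*

$$c\,e^{-C\Psi}\ \le\ \mathcal R_{\rm sh}(n,s)\ \le\ C\,e^{-c\Psi},$$

*and the predictor (6) attains the upper bound.*

We prove the upper bound in Appendix B and the lower bound in Appendix C. The upper bound is a linear form of the analytic-continuation arguments of Polyanskiy and Wu (2019) and Eriksson (2026), carried out on two different domains. The lower bound applies moment matching (Wu and Yang, 2019) to the histories behind Proposition 1.

Since $\kappa\ge1$, we have $\Psi\to\infty$ exactly when $\log^2s/(\kappa T)\to\infty$. This gives the horizon.

**Corollary 2.** *Along any sequence of problems satisfying the assumptions of Theorem 2, $\mathcal R_{\rm sh}(n,s)\to0$ if and only if $T=o(\log^2s/\kappa)$.*

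The same theorem supplies the black-box benchmark.

**Corollary 3.** *Take the supremum instead over all rate measures with $S(\mathbf N+\mathbf M)\le s$. Then Theorem 2 holds with $\Psi=\log s/T$.*

*Proof.* The lower bound is the case $n=\infty$. The upper bound comes from the third line of (6), whose analysis does not use Theorem 1. ∎

The table compares the two horizons, up to constant factors.

| Shared fraction $s/n$ | Black box | Unknown history |
|---|---|---|
| constant | $\log s$ | $\log^2s$ |
| $1/\log s$ | $\log s$ | $\log^2s/\log\log s$ |
| $e^{-\sqrt{\log s}}$ | $\log s$ | $(\log s)^{3/2}$ |
| $s^{-\alpha}$, fixed $\alpha>0$ | $\log s$ | $\log s$ |

The last row applies whenever the shared count grows as a smaller power of the sample size than the total does. In that regime, knowing that the data came from some history does not improve the order of the horizon. Note also that the design enters $\Psi$ only through $T$. A large pilot in one population cannot make up for a small pilot in the other.

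**Remark 1 (variants outside the model).** Suppose $\nu=\nu_0+\nu_1$ satisfies the bounds $n$ and $s$, where $\nu_0$ is demographic and $\nu_1$ is arbitrary with $S_{\nu_1}(\mathbf N+\mathbf M)\le s_1\le s/2$. Then the upper bound holds with $\log s$ replaced by $\min\{\log s,\,2\log(s/s_1)\}$ in $d$, $\kappa$ and $\Psi$. See Appendix B.2.

### 6.2 Total variants

For any $P\ge1$, define $\mathcal R_{\rm tot}(n)=\inf_{\widehat U}\sup_\nu n^{-1}\mathbb E|\widehat U-U^{\rm new}|$. The supremum is over demographic $\nu$ with $U(\mathbf N+\mathbf M)\le n$.

**Theorem 3.** *Suppose $n\ge4$, $T\ge2$ and $N_p\ge3\log(P^2n)$ for all $p$. Then*

$$c\exp\Big(-C\,\frac{\log n}{\sqrt T}\Big)\ \le\ \mathcal R_{\rm tot}(n)\ \le\ C\exp\Big(-c\,\frac{\log n}{\sqrt T}\Big).$$

*In particular, $\mathcal R_{\rm tot}(n)\to0$ if and only if $T=o(\log^2n)$.*

The proof is in Appendices B.3 and C.4. The constants do not depend on the number of populations, sampled or unsampled.

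## 7 Discussion

We measured what the branching model of rare variants is worth for prediction when the history is entirely unknown. For totals, it squares the horizon. For shared variants, the gain is governed by the logarithm of the shared fraction, and it disappears when that fraction is polynomially small. So there is a reason to build Theorem 1 into predictors for closely related populations, and a reason to keep a black box for the shared variants of distant ones.

Our assumptions have limits. Like Shen et al. (2024), we ignore linkage. We also assume that each variant arises once and stays rare in every deme where it occurs. Rarity cannot be dropped. A variant fixed in a source that has just contributed a fraction $\theta$ of a population's ancestry has frequency $\theta$, and Theorem 1 excludes such point masses. Remark 1 covers a small number of these variants. Somatic mutations that recur across cancer patients do not descend from one ancestor, so only the black-box result applies to them.

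Several questions remain. We have not optimized the constants in the exponents, and we have not tested the predictors on data. The tuning in (6) uses bounds on $n$ and $s$, which one would like to learn from the pilot. Finally, we have not determined the horizon for the full joint frequency spectrum of the new variants.

## A Proofs of results in Section 4

### A.1 Proof of Theorem 1

A *complete Bernstein function* is a finite function on $(0,\infty)$ of the form $\alpha+\beta z+\int z(z+w)^{-1}\sigma(dw)$, with $\alpha,\beta\ge0$ and $\sigma$ a measure on $(0,\infty)$. These functions form a convex cone that is closed under composition and under finite pointwise limits (Schilling, Song and Vondraček, 2012, Chapters 6 and 7).

The maps $z\mapsto a_p+zv_p$ and $u\mapsto u/(1+cu)$ are complete Bernstein. By induction on $r$, so is each $u_i^{(r)}$ in (1), evaluated at $\mathbf z=\mathbf a+z\mathbf v$. Summing and taking limits shows that $z\mapsto U(\mathbf a+z\mathbf v)$ is complete Bernstein. Now

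$$U(\mathbf a+z\mathbf v)-U(\mathbf a)=\int e^{-\mathbf a\cdot\mathbf x}\big(1-e^{-z\mathbf v\cdot\mathbf x}\big)\,d\nu .$$

By dominated convergence, this tends to $0$ as $z\to0$ and is $o(z)$ as $z\to\infty$. So $\alpha=U(\mathbf a)$ and $\beta=0$, which proves (2).

For the converse, a neutral history with one deme has $u^{(r)}=z/(1+(c_1+\dots+c_r)z)$. Choosing the cumulative drifts and the $\mu_r$ gives (2) for every finitely supported $\sigma$. Truncating and discretizing $\sigma$ gives the general case as a limit. ∎

### A.2 A history with few shared variants

Consider a Galton–Watson tree with one root in generation $0$. Each vertex has an independent $\mathrm{Exp}(1)$ weight. A vertex of weight $\xi$ has $\mathrm{Poisson}(\xi/8)$ children. Fix $k\ge1$. Let $A$ be the total weight of generations $0,\dots,k-1$. Let $B$ be the total weight of generation $k$, and $Y$ its number of vertices.

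For $y\ge0$, let $\nu_{k,y}$ be the law of $\mathbf x=(yA/N_1,\ B/N_2)$. Write $\phi(u)=u/(1+u)$. Conditioning on the root's weight shows that the accumulation surface of $\nu_{k,y}$ is $v_k$, where

$$v_0=\phi(z_2/N_2),\qquad v_{j+1}=\phi(yz_1/N_1+v_j/8). \tag{7}$$

This has the form (1) with two demes. Deme 1 holds $z_1$ without drift, deme 2 holds $v_j$, and mutations enter deme 2 in the oldest epoch. The surface is bounded and continuous in $y$. So $\int\nu_{k,y}\,\pi(dy)$ is demographic for every finite measure $\pi$.

**Lemma 1.** *Let $H=\{Y=1,\ k/10\le A\le30k\}$. Then:*

*(a) $\mathbb E\,e^{A/4}\le2$.*

*(b) $\mathbb P(Y\ge1)\le8^{-k}$ and $\mathbb P(H)\ge\frac12\,8^{-k}$.*

*(c) On $H$, conditionally on $A$, the weight $B$ is $\mathrm{Exp}(1)$.*

*Proof.* Let $g_j$ be the expectation in (a) for the first $j$ generations. Then $g_0=1$ and $g_{j+1}=\{1-\frac14-\frac18(g_j-1)\}^{-1}$. If $g_j\le2$, then $g_{j+1}\le8/5$, which proves (a). Part (c) holds because the weights of generation $k$ are independent of $(A,Y)$. The first claim in (b) follows from $\mathbb EY=8^{-k}$.

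For the second, let $d\mathbb P^*=8^kY\,d\mathbb P$ and mark a uniformly chosen vertex of generation $k$. This is the size-biased tree of Lyons, Pemantle and Peres (1995). The $k$ ancestors of the marked vertex have independent $\mathrm{Gamma}(2)$ weights. An ancestor of weight $\xi$ has $\mathrm{Poisson}(\xi/8)$ further children, each of which founds an independent ordinary tree.

Each ancestor therefore has $1/4$ further children on average, and

$$\mathbb E^*(Y-1)\le\tfrac14\cdot\tfrac87=\tfrac27,\qquad \mathbb E^*A\le k\big(2+\tfrac27\big)<3k .$$

Also, $A$ dominates a $\mathrm{Gamma}(2k)$ variable, so $\mathbb E^*A^{-1}\le1/(2k-1)\le1/k$. Three applications of Markov's inequality give $\mathbb P^*(H)\ge1-\frac27-\frac1{10}-\frac1{10}>\frac12$. Since $Y=1$ on $H$, we have $\mathbb P(H)=8^{-k}\,\mathbb P^*(H)$. ∎

### A.3 Proof of Proposition 1

Under $\mathbb P^*$, the variable $A$ is a sum of $k$ independent terms, one for each ancestor. Each term has mean at least $2$. By Lemma 1(a), each has variance at most $C$. So $A/\mathbb E^*A\to1$ in $\mathbb P^*$-probability as $k\to\infty$.

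The proof of Lemma 1 also gives $\mathbb P(Y\ge1)\ge\frac57\,8^{-k}$. Hence $\mathbb P(\,\cdot\mid Y\ge1)$ has density at most $7/5$ with respect to $\mathbb P^*$, and the same convergence holds under this conditional law.

Now take $\mathbb P(Y\ge1)^{-1}\int\nu_{k,\,N_1\xi/\mathbb E^*A}\ \rho(d\xi)$. It is demographic, and its shared part corresponds to the event $Y\ge1$. On that part, $x_1=\xi A/\mathbb E^*A$, so the $x_1$-marginal converges weakly to $\rho$. ∎

## B Proofs of the upper bounds

### B.1 Three lemmas

**Lemma 2.** *Let $N\ge4$, $a\in[N/2,3N/4]$ and $X\sim\mathrm{Binomial}(N,\theta)$. Then $h_{N,a}(0)=1$, $|h_{N,a}|\le1$, and*

$$\big|\mathbb E\,h_{N,a}(X)-(1-\theta)^a\big|\le2^{-N/4}\theta^N .$$

*Proof.* Put $\gamma=N-a$ and $g=\lfloor\gamma\rfloor$. For $j\le g$ we have $0\le\binom\gamma j\le\binom Nj$. For $j>g$, bounding the factors one at a time gives

$$\Big|\binom\gamma j\Big|\le\frac{(g+1)!\,(j-g-1)!}{j!}=\binom j{g+1}^{-1}\le1 .$$

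So $|h_{N,a}|\le1$. Since $\min\{g+1,N-g-1\}\ge N/4$, we also get $|\binom\gamma N|\le2^{-N/4}$.

Let $o=\theta/(1-\theta)$. Then

$$\mathbb E\,h_{N,a}(X)=(1-\theta)^N\sum_{j\le N}\binom\gamma jo^j,\qquad (1-\theta)^a=(1-\theta)^N(1+o)^\gamma .$$

By Taylor's theorem, $(1+o)^\gamma=\sum_{j<N}\binom\gamma jo^j+\binom\gamma No^N(1+\xi)^{\gamma-N}$ for some $\xi\ge0$. The last factor lies in $(0,1]$. So the two expressions differ by at most $|\binom\gamma N|\,\theta^N$. ∎

**Lemma 3.** *Suppose $S(\mathbf N+\mathbf M)\le s$, $s\ge4$ and $N_p\ge3\log s$. Then:*

*(a) $\mathbb E|\widehat G(z)-G(z)|\le12\sqrt s$ for $z\in[0,1]$.*

*(b) $G$ is analytic on $\operatorname{Re}z>0$ and continuous on $\operatorname{Re}z\ge0$, where $|G(z)|\le16s\,|1+z/\tau|^2$.*

*(c) If also $\nu$ is demographic and $U(\mathbf N+\mathbf M)\le n<\infty$, then $G(z)=\int\frac z{z+w}\sigma(dw)$ for a difference of measures $\sigma$ with $\int\frac\tau{\tau+w}|\sigma|(dw)\le4n$.*

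*Proof.* (a) Each summand of $\widehat G$ is at most $4$ in absolute value, and it vanishes unless the variant is seen in both pilot samples. By Campbell's formula, the variance is at most $16s$.

For the bias, let $q_p=1-(1-\theta_p)^{N_p}$, so that $\theta_p^{N_p}\le q_p$. The $p$-th factor in the integrand of $G$ lies in $[0,q_p]$. Since $2^{-N_p/4}\le s^{-1/2}$, Lemma 2 shows that its estimator has bias at most $2s^{-1/2}q_p$. So the product has bias at most $8s^{-1/2}q_1q_2$, which integrates to at most $8\sqrt s$.

(b) For $\operatorname{Re}z\ge0$, the $p$-th factor has modulus at most

$$\min\{2,\,|z|M_px_p/\tau\}\le2\,|1+z/\tau|\min\{1,M_px_p\}\le4\,|1+z/\tau|\,(1-e^{-M_px_p}).$$

Integrating gives the bound. Dominated convergence gives analyticity and continuity.

(c) Expanding the product gives $G=U(b_1,a_2)+U(a_1,b_2)-U(a_1,a_2)-U(b_1,b_2)$. Each term has the form $U(\mathbf N/2+z\mathbf v)$ with $\mathbf v\ge0$ and $\mathbf N/2+\tau\mathbf v\le\mathbf N+\mathbf M$. Apply Theorem 1 to each term. The four constants $U(\mathbf N/2)$ cancel. ∎

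**Lemma 4.** *The weights in (4) and (5) have the following properties.*

*(a) For $z\ge2$, we have $\sum_j|\omega_j(z)|\le e^{6d}$. For every $w>0$,*

$$\Big|\frac z{z+w}-\sum_j\omega_j(z)\frac{\zeta_j^2}{\zeta_j^2+w}\Big|\le2e^{-d/\sqrt z}\,\frac z{z+w}.$$

*(b) For $Z\le\tau/2$, we have $\sum_j|e_j|\le e^{6k}$. If $G$ satisfies Lemma 3(b), then*

$$|G(\tau)-\mathcal E_{k,Z}G|\le64\,s\,e^{-kZ/\tau}.$$

*Proof.* We use three facts about (3). First, $|\Pi|=1$ on the imaginary axis. Second, since $(1-q)/(1+q)\le e^{-2q}$ and $\zeta_j\ge Z/2$,

$$0<\Pi(\zeta)\le e^{-kZ/\zeta}\qquad\text{for }\zeta>Z .$$

Third, since $|\zeta_j-\zeta_i|/(\zeta_j+\zeta_i)\ge|j-i|/(4k)$,

$$2\zeta_j|\Pi'(\zeta_j)|\ge\frac{(j-1)!\,(k-j)!}{(4k)^{k-1}}\ge\frac{(k-1)!}{(8k)^{k-1}}\ge22^{-k}. \tag{8}$$

(a) We have $\Pi(-\zeta)=1/\Pi(\zeta)$. So $Q$ is a rational function of $z$, bounded at infinity, with simple poles at the $\zeta_j^2$ and residues $\zeta_j/\Pi'(\zeta_j)$. It satisfies $|Q(-w)|\le1$ for $w>0$, and $Q(z)\ge\max\{1,\frac12e^{d/\sqrt z}\}$ for $z>1$. Partial fractions give

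$$\frac{Q(z)-Q(-w)}{z+w}=\sum_j\frac{\zeta_j}{\Pi'(\zeta_j)(z-\zeta_j^2)(\zeta_j^2+w)} .$$

Multiplying by $z/Q(z)$ shows that the difference in (a) equals $\frac z{z+w}\,Q(-w)/Q(z)$. This proves the error bound. By (8), $|\omega_j(z)|\le4\cdot22^d$, and $4d\cdot22^d\le e^{6d}$.

(b) Let $f(z)=G(z)/(1+z/\tau)^2$, so that $|f|\le16s$. Integrate

$$\frac{f(z)}{\Pi(z)}\cdot\frac{2\tau}{z^2-\tau^2}$$

along the imaginary axis, and close the contour on the right. The sum of the residues has modulus at most $16s\cdot\frac1{2\pi}\int\frac{2\tau}{t^2+\tau^2}\,dt=16s$. That sum equals

$$\frac{f(\tau)}{\Pi(\tau)}-\sum_j\frac{2\tau f(\zeta_j)}{\Pi'(\zeta_j)(\tau^2-\zeta_j^2)}=\frac{G(\tau)-\mathcal E_{k,Z}G}{4\,\Pi(\tau)} .$$

This proves the error bound. By (8) and $\zeta_j\le\tau/2$, we have $|e_j|\le11\cdot22^k$, and $11k\cdot22^k\le e^{6k}$. ∎

### B.2 The upper bound in Theorem 2

Since $\mathbb E|S^{\rm new}-G(\tau)|\le\sqrt s$, it suffices to compare $\widehat S$ with $G(\tau)$. Note that $e^{6d}\le Cs^{1/4}$ and $n\le se^K$. When $n<\infty$, Lemmas 3(a), 3(c) and 4(a) give

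$$\mathbb E|\widetilde G(z)-G(z)|\le8n\,e^{-d/\sqrt z}+12e^{6d}\sqrt s\le Cs\big(e^{K-d/\sqrt z}+s^{-1/4}\big),\qquad2\le z\le\tau. \tag{9}$$

Since $\Psi\le L$, any term of size $s^{-1/8}$ or smaller is at most $e^{-\Psi/8}$. We now treat the three cases of (6).

**Case $Z>\tau/2$.** Here $K\le d/(2\sqrt\tau)$. By (9) at $z=\tau$, the error is at most $Cs(e^{-d/(2\sqrt\tau)}+s^{-1/4})$. This suffices because $d/\sqrt\tau\ge cL/\sqrt T\ge c\Psi$.

**Case $4\le Z\le\tau/2$.** Here $K\le d/28\le L$, so $\kappa=K$. Let $k=\lceil K\rceil\le2K$. The nodes of $\mathcal E_{k,Z}$ lie in $[2,Z]$, and $d/\sqrt Z=14K$. By (9) and Lemma 4(b),

$$\mathbb E|\widehat S-G(\tau)|\le Cs\Big\{e^{-KZ/\tau}+e^{12K}\big(e^{-13K}+s^{-1/4}\big)\Big\}.$$

We have $e^{-K}\le e^{-KZ/\tau}$. Also $12K\le L/56+1$, so $e^{12K}s^{-1/4}\le Cs^{-1/8}$. Finally,

$$\frac{KZ}\tau=\frac{d^2}{196K\tau}\ge c\,\frac{L^2}{\kappa T}\ge c\Psi .$$

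**Case $Z<4$, including $n=\infty$.** Here $K>d/28$, so $\kappa\ge cL$ and $\Psi\le CL/T$. By Lemmas 3(a), 3(b) and 4(b), the error is at most $Cs(e^{-d/\tau}+s^{-1/4})$. This suffices because $d/\tau\ge cL/T$. This case does not use that $\nu$ is demographic. ∎

For Remark 1, let $G_0$ be the function $G$ for $\nu_0$. Then $|G-G_0|\le s_1$ on $[0,1]$ and at $\tau$. With $L'=\min\{\log s,2\log(s/s_1)\}\ge\log4$, this gives $\mathbb E|\widehat G(z)-G_0(z)|\le13\,se^{-L'/2}$ on $[0,1]$. The argument above now applies to $G_0$, with $L'$ in place of $L$ and $e^{-L'/4}$ in place of $s^{-1/4}$.

### B.3 The upper bound in Theorem 3

Replace $G$ and $\widehat G$ by

$$G(z)=U(\mathbf b(z))-U(\mathbf a(z)),\qquad \widehat G(z)=\sum_\ell\Big\{\prod_ph_{N_p,a_p(z)}(X_{p,\ell})-\prod_ph_{N_p,b_p(z)}(X_{p,\ell})\Big\}.$$

Each summand is at most $2$ in absolute value and vanishes for unseen variants. So the variance is at most $4n$.

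All factors have modulus at most one, so the bias of a product is at most the sum of the biases of its factors. By Lemma 2, the total bias is at most $2Pn\max_p2^{-N_p/4}\le2\sqrt n$.

Theorem 1 gives the representation in Lemma 3(c), with $2n$ in place of $4n$. Take $d=\lceil\log n/24\rceil$ and $\widehat U=\widetilde G(\tau)$. Lemma 4(a) yields $\mathbb E|\widehat U-U^{\rm new}|\le Cn(e^{-d/\sqrt\tau}+n^{-1/4})$, as required. ∎

## C Proofs of the lower bounds

We start with Theorem 2. By symmetry, assume $T=1+M_1/N_1$.

### C.1 Two demographic rate measures

Fix an integer $k$ with $1\le k\le L+1$, and put

$$m=\min\{n,\,8^ks\},\qquad d=\Big\lceil\max\big\{32,\ \sqrt{240kT},\ 2\log(32m)\big\}\Big\rceil .$$

Since $\log m\le CL$, we have $d^2\le C(kT+L^2)$.

Let $F_d(\varphi)=\sum_{|j|<d}(1-|j|/d)e^{ij\varphi}\ge0$ be the Fejér kernel. The functions $F_d(\varphi)(1\pm\cos2d\varphi)/(2\pi)$ are probability densities on $[-\pi,\pi]$. Let $\pi_\pm$ be the corresponding laws of $y=\sin^2(\varphi/2)$, and set

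$$\nu_\pm=m\int\nu_{k,y}\,\pi_\pm(dy).$$

Both measures are demographic by Appendix A.2. Each has total mass $m\le n$. By Lemma 1(b), each has shared mass at most $m8^{-k}\le s$. So both belong to the class in Theorem 2.

For a function $f$ of $y$, let $\hat f(j)$ be the Fourier coefficients of $\varphi\mapsto f(\sin^2(\varphi/2))$. Then

$$\Lambda f:=\frac12\int f\,d(\pi_+-\pi_-)=\sum_{j\in\mathbb Z}\gamma_j\hat f(j),\qquad \gamma_j=\frac12\Big(1-\frac{\big||j|-2d\big|}{d}\Big)_+ . \tag{10}$$

The weights satisfy $0\le\gamma_j\le\frac12$. They vanish for $|j|\le d$, and they are at least $\frac14$ for $3d/2\le j\le5d/2$.

### C.2 The pilots are hard to distinguish

Give each variant $\mathrm{Poisson}(N_px_p)$ hits in population $p$, and assign each hit to a uniformly chosen pilot individual. Say that an individual carries the variant if it receives a hit. This reproduces the pilot exactly, so it suffices to compare the laws of the hit counts.

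For $\mathbf i\ne\mathbf 0$, the numbers of variants with hit vector $\mathbf i=(i_1,i_2)$ are independent Poisson variables. Their means are $m\int f_{\mathbf i}\,d\pi_\pm$, where

$$f_{\mathbf i}(y)=\mathbb E\Big[e^{-yA}\frac{(yA)^{i_1}}{i_1!}\;e^{-B}\frac{B^{i_2}}{i_2!}\Big].$$

For complex $\varphi$ with $|\operatorname{Im}\varphi|\le\frac12$, the point $y=\sin^2(\varphi/2)$ satisfies

$$|y|-\operatorname{Re}y=2\big(\operatorname{Im}\sin(\varphi/2)\big)^2\le2\sinh^2(1/4)<\tfrac14 .$$

By Lemma 1(a), each $f_{\mathbf i}$ is analytic in $\varphi$ on this strip, and $\sum_{\mathbf i}|f_{\mathbf i}(y)|\le\mathbb E\,e^{A(|y|-\operatorname{Re}y)}\le2$. Shifting the contour in the Fourier integral gives $\sum_{\mathbf i}|\hat f_{\mathbf i}(j)|\le2e^{-|j|/2}$. By (10),

$$2m\sum_{\mathbf i}|\Lambda f_{\mathbf i}|\le2m\sum_{|j|>d}e^{-|j|/2}\le8m\,e^{-d/2}\le\tfrac14. \tag{11}$$

The left side is at least the $\ell_1$ distance between the two vectors of Poisson means. Coupling the Poisson variables one by one shows that the two pilot laws are within total variation $1/4$.

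### C.3 The targets differ

Let $\psi(B)=e^{-B}-e^{-(1+M_2/N_2)B}\in[0,1]$. The means of $S^{\rm new}$ under $\nu_\pm$ are

$$\lambda_\pm=m\int\mathbb E\big[(e^{-yA}-e^{-TyA})\,\psi(B)\big]\,\pi_\pm(dy).$$

The function $y\mapsto\mathbb E[e^{-yA}\psi(B)]$ is also analytic and bounded by $2$ on the strip. As in (11), it contributes at most $1/4$ to $|\lambda_+-\lambda_-|$. Writing $E_\beta(y)=e^{-\beta y}$, we obtain

$$\lambda_--\lambda_+\ge2m\,\mathbb E\big[\psi(B)\,\Lambda E_{TA}\big]-\tfrac14. \tag{12}$$

Now $\exp\{-\beta\sin^2(\varphi/2)\}$ is the characteristic function of $J$, the difference of two independent $\mathrm{Poisson}(\beta/4)$ variables. So $\hat E_\beta(j)=\mathbb P(J=j)$, and (10) gives

$$\Lambda E_\beta\ge\tfrac14\,\mathbb P(I)\ge0,\qquad I=\{3d/2\le J\le5d/2\}.$$

To bound $\mathbb P(I)$, suppose $d^2\ge8\beta$. Let $\mathbb P'$ raise the mean of the first Poisson variable by $2d$. Under $\mathbb P'$, the variable $J$ has mean $2d$ and variance $\beta/2+2d$. Since $d\ge32$, Chebyshev's inequality gives $\mathbb P'(I)\ge1/2$.

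The Kullback–Leibler divergence of $\mathbb P'$ from $\mathbb P$ is at most $(2d)^2/(\beta/4)=16d^2/\beta$. By data processing, it is at least $\mathbb P'(I)\log(1/\mathbb P(I))-\log2$. Therefore $\mathbb P(I)\ge\frac14e^{-32d^2/\beta}$, and

$$\Lambda E_\beta\ge\tfrac1{16}\,e^{-32d^2/\beta}.$$

On the event $H$ of Lemma 1, $\beta=TA$ lies in $[kT/10,\,30kT]$, so $d^2\ge8\beta$ holds. By Lemma 1(c) and $M_2\ge N_2$, the conditional mean of $\psi(B)$ on $H$ is at least $\frac12-\frac13=\frac16$. Restricting the expectation in (12) to $H$ gives

$$\lambda_--\lambda_+\ge\frac{m\,8^{-k}}{96}\exp\Big(-\frac{320\,d^2}{kT}\Big)-\frac14\ge c\,m\,8^{-k}\exp\Big(-C\frac{L^2}{kT}\Big)-\frac14. \tag{13}$$

### C.4 Conclusion

The count $S^{\rm new}$ is independent of the pilot. By Jensen's inequality, $\mathbb E_\pm|\widehat S-S^{\rm new}|\ge\mathbb E_\pm|\widehat S-\lambda_\pm|$ for any predictor. By Le Cam's two-point bound and Appendix C.2, the larger of these two errors is at least $\frac38|\lambda_+-\lambda_-|$.

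We remove the additive term in (13) with a second, trivial bound. Take the demographic measure with surface $\phi(z_1/N_1+z_2/N_2)$, which has mass one. Under it, $S^{\rm new}$ is Poisson with mean in $[1/30,1]$ and is independent of the pilot. So every predictor has error at least an absolute constant. A quantity that is at least $\Delta-1$ and at least $c_0>0$ is at least $c_0\Delta/(1+c_0)$. Hence, for every integer $1\le k\le L+1$,

$$\mathcal R_{\rm sh}(n,s)\ge c\,\min\Big\{1,\ \frac ns\,8^{-k}\Big\}\exp\Big(-C\frac{L^2}{kT}\Big). \tag{14}$$

We make two choices of $k$.

- With $k=\lceil L/\sqrt T\rceil$, the minimum in (14) is at least $8^{-k}$. This gives $\mathcal R_{\rm sh}\ge c\,e^{-CL/\sqrt T}$.
- With $k=\lceil\kappa/3\rceil$, we have $8^k\le8e^{\kappa}\le8e\,n/s$, so the minimum is at least $1/(8e)$. This gives $\mathcal R_{\rm sh}\ge c\,e^{-CL^2/(\kappa T)}$.

The larger of these two bounds is $c\,e^{-C\Psi}$, which proves Theorem 2.

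For Theorem 3, let population 1 attain the maximum in $T$. Repeat Appendices C.1–C.3 with $L=\log n$, $m=n$ and $\psi\equiv1$, and with $\nu_{k,y}$ replaced by the law of $(yA/N_1,0,\dots,0)$. This law is demographic: set $z_2=0$ in (7) and hold $v_j$ in an unsampled deme. For the trivial bound, use the surface $\phi(z_1/N_1)$, under which $U^{\rm new}$ has mean in $[1/6,1/2]$. We obtain

$$\mathcal R_{\rm tot}(n)\ge c\,8^{-k}\exp\Big(-C\frac{\log^2n}{kT}\Big).$$

Taking $k=\lceil\log n/\sqrt T\rceil$ completes the proof. ∎
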